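# Limits of penalized wavelet monotone regression in several dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the penalized wavelet monotone estimator of Antoniadis, Bigot and Gijbels on a $d$-dimensional grid, with Gaussian noise and sufficiently regular boundary-adapted wavelets. Besov balls are defined through the discrete wavelet coefficients, with the coarsest level unrestricted. For smoothness $r\ge4$, the estimator keeps the rate of unconstrained thresholding, up to logarithms, on all balls $B^r_{p,q}$ with $p>2d/(2r+d)$ if and only if $d\le 2r$. When $d>2r$ it loses a power of $n$ on some of these balls for every deterministic threshold, although the constraint is true. A power is also lost on Hölder balls, for instance when $r\ge12$ and $d\ge2r+12$. There, our upper and lower bounds on the exponent of the loss are asymptotically equal as $d-2r\to\infty$ with $d\le r^2$. Finally, for every $d\ge5$ we give bounded monotone functions for which, at the universal threshold, the constraint raises the risk from $O(\log n/n)$ to order at least $(\log n/n)^{25/28}$.

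*Key words and phrases:* Besov spaces; Constrained lasso; Lower bounds; Monotonicity; Multivariate regression; Wavelet thresholding.

*AMS subject classifications:* Primary 62G08; secondary 62G20, 41A29.

## 1 Introduction

A response is often known to increase with each of several covariates. One can use this knowledge by projecting an unconstrained smoother on the monotone functions, as in Mammen, Marron, Turlach and Wand [12], or by placing the constraint inside the fitting criterion. Antoniadis, Bigot and Gijbels [3] take the second route. They start from the $\ell_1$-penalized form of wavelet soft thresholding (see Antoniadis and Fan [4]) and minimize it over the monotone cone. Their Theorem 4.1 gives the rate $n^{-2r/(2r+1)}\log n$ on univariate balls $B^r_{1,1}$ with $r>1/2$. They also indicate that extensions to other Besov spaces and to several dimensions are possible.

This paper shows how far such extensions can go. In dimension $d$ the condition $r>1/2$ becomes $r>d/2$. Unconstrained thresholding needs no such condition, and one might expect a true constraint to do no harm. For regular boundary-adapted wavelets and the balls of Section 2, we prove that the boundary $r=d/2$ is exact as soon as $r\ge4$. Below it, there are Besov balls on which the constrained estimator is polynomially slower than the unconstrained one, for every deterministic threshold. On Hölder balls we determine the exponent of the loss asymptotically, as $d-2r\to\infty$ with $d\le r^2$. For individual signals and the universal threshold, a polynomial loss occurs already in dimension five.

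Several kinds of suboptimality of least squares are known. Birgé and Massart [7] showed that it can miss the minimax rate on classes with large entropy, and Kur, Gao, Guntuboyina and Sen [11] proved this for convex regression when $d\ge5$. Han, Wang, Chatterjee and Samworth [9] showed that isotonic regression does not adapt to constant functions at the parametric rate when $d\ge3$. These effects are caused by the noise, whereas the effect found here is a bias that persists with noiseless data.

Slow rates for the lasso are obtained from correlated designs by Zhang, Wainwright and Jordan [14], and Bellec [5] gives lower bounds in terms of compatibility constants and tuning parameters. Our design is orthonormal, and the lasso behaves well until the constraint is added. Al-Ghattas [1] shows that shrinking a correct convex constraint set can increase the risk of least squares. We know of no earlier result in which a true shape constraint worsens the polynomial rate of wavelet thresholding.

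Two ingredients are borrowed. The upper bounds use the standard basic inequality for the lasso [6, 10]. The idea of repairing a slightly non-monotone polynomial on a small set goes back to the counterexamples of Shvedov [13] in univariate shape-preserving approximation.

Section 2 defines the estimator. Section 3 constructs the unfavourable functions, and Section 4 gives the rates. Section 5 treats the example for $d\ge5$, and Section 6 concludes. Appendix A collects standard estimates, and Appendix B contains the proofs.

## 2 Description of the estimator

Let $\Delta=2^{-J}$ and $n=\Delta^{-d}$. At the points $x$ of the grid $\{0,\Delta,\dots,1-\Delta\}^d$ we observe
$$Y(x)=f(x)+\sigma\xi(x),$$
where $\sigma>0$ is fixed and the $\xi(x)$ are independent standard normal variables. Write $\langle F,G\rangle=n^{-1}\sum_xF(x)G(x)$, with norm $\|\cdot\|$. Let $\nabla_i$ be the forward difference in coordinate $i$ divided by $\Delta$. The cone $\mathcal M$ consists of the grid functions with $\nabla_iF\ge0$ for all $i$.

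We use an orthonormal basis $(\psi_I)$ of grid functions, in which each index has a level $j\in\{0,\dots,J\}$. Throughout, $r>0$ is the smoothness of the signal and $s>\max(r,d/2,3)$ is an integer. We assume the following, with a constant $A$ independent of $n$.

* **(W1)** A vector $\psi_I$ of level $j$ vanishes outside a cube $\Omega_I\subset[0,1]^d$ of side between $2^{-j}$ and $A2^{-j}$. No point lies in more than $A$ cubes of one level.
* **(W2)** Vectors of level $j\ge1$ are orthogonal to the polynomials of degree less than $s$.
* **(W3)** In each half-open dyadic cube of side $2^{-j}$, a vector of level $j$ agrees, at the grid points belonging to $[1/4,3/4]^d$, with a function whose derivatives of each order $e=0,\dots,s$ are bounded by $A2^{j(d/2+e)}$.

The interior vectors of the pyramid transform of a compactly supported $C^s$ wavelet have these properties. Condition (W2) also requires adaptation to the boundary, so periodized bases are excluded.

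A complete example is the discrete multiwavelet construction of Alpert, Beylkin, Coifman and Rokhlin [2]. Let $\mathcal P_j$ consist of the grid functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j}$. Take an orthonormal basis of $\mathcal P_0$ and, on each dyadic cube of side $2^{1-j}$, one of $\mathcal P_j\ominus\mathcal P_{j-1}$. Then (W1) and (W2) are immediate, and (W3) follows from the equivalence of norms on polynomials of bounded degree.

Put $F_I=\langle F,\psi_I\rangle$ and $|F|_1=\sum_I|F_I|$. For a threshold $\lambda\ge0$, the estimator of [3] is
$$\hat f_\lambda=\arg\min_{F\in\mathcal M}\Big\{\tfrac12\|Y-F\|^2+\eta|F|_1\Big\},\qquad \eta=\lambda/\sqrt n. \tag{2.1}$$
This is their problem (2.5), written for $\theta_I=\sqrt nF_I$. Without the constraint, the minimizer is the soft thresholding estimator $\tilde f_\lambda$. The universal threshold is $\lambda_n=\sigma\sqrt{2\log n}$.

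For $1\le p,q\le\infty$, let $F_{j\cdot}$ be the vector of coefficients of level $j$ and set
$$|F|_{r,p,q}=\Big\|\big(2^{j(r+d/2-d/p)}\|F_{j\cdot}\|_p\big)_{j\ge1}\Big\|_{\ell_q},\qquad \mathcal B^r_{p,q}(C)=\{F\in\mathcal M:|F|_{r,p,q}\le C\}.$$
The Hölder ball $\mathcal H^r(C)$ consists of the coordinatewise nondecreasing functions on $[0,1]^d$ whose derivatives of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $C$. Neither ball bounds the polynomial part of low degree. By (W1) and (W2), $\mathcal H^r(C)$ is contained in a ball $\mathcal B^r_{\infty,\infty}(C')$.

Define
$$\alpha_*=\frac{2r}{2r+d},\qquad p_0=\frac{2d}{2r+d}.$$
The condition $p>p_0$ is the usual one for compact embedding in $L^2$. Under it, the classical bound for thresholding (see Donoho and Johnstone [8], and Appendix A) is
$$\sup_{f\in\mathcal B^r_{p,q}(C)}\mathbb E\|\tilde f_{\lambda_n}-f\|^2\lesssim(\log n/n)^{\alpha_*}. \tag{2.2}$$
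Projection on $\mathcal M$ does not increase the loss, so a monotone estimator also attains (2.2).

Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on all fixed parameters. They do not depend on $n$, on $\lambda$, or on the parameters $M$ and $K$ introduced below.

## 3 Construction of the unfavourable functions

We build a smooth function that narrowly fails to be monotone and that can be repaired in two ways. One repair is narrow and low, and has bounded Besov norm. The other is wide and high, but has smaller $\ell_1$ norm. The regression function uses the first, and the penalty pushes the estimator away from it.

### 3.1 Two monotone repairs

Put $r_p=r-2/p$. Call a pair $(b,\gamma)$ *admissible* if $b$ is an even integer and
$$2\le b<r_p<\gamma<d/2-2. \tag{3.1}$$
For such a pair, set
$$\mu=\frac\gamma b,\qquad \ell=\frac{2\gamma-r_p}{r_p-b},\qquad \nu=\ell(r-b)-\gamma=\gamma-r_p+\frac{2\ell}p,$$
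$$t=\max\Big\{\gamma+\ell,\ \frac{\nu+\mu d/2}r\Big\},\qquad \alpha(b,\gamma)=\frac{rt-\nu+\ell}{rt-\nu+td/2}. \tag{3.2}$$

Let $M$ be large. Choose powers of two
$$h\asymp M^{-t},\qquad H\asymp hM^\ell,\qquad w\asymp hM^{-1},\qquad z\asymp hM^{-\mu},$$
and put $N=M^\gamma$, $E=M^{\nu-rt}$ and $\varepsilon=E/N$. Then $z\ll w\ll h\ll H\lesssim1/N$. Comparing powers of $M$ gives
$$N\asymp(h/z)^b\asymp(h/w)^\gamma,\qquad E(H/z)^b\asymp H^r,\qquad \varepsilon w^{-r}(w/H)^{2/p}\asymp1. \tag{3.3}$$

Let $m=\lceil\mu\rceil$ and $k=bm$, so that $k<\gamma+b<d-4$. Write points of the cube as $(x,y)$, with $x=(x_0,\dots,x_{d-3})$ and $y=(u,v)$. Put
$$X=x_0+\dots+x_k,\qquad U=u/w,\qquad V=v/z.$$
Fix a power of two $\delta<1/k$ and define the nodes
$$(U_i,V_i)=\big(i\delta,(i\delta)^m\big),\qquad y_i=(u_i,v_i)=(wU_i,zV_i),\qquad i=0,\dots,k.$$
In this section we assume that $\Delta\le\delta^mz$, so that the nodes are grid points.

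Let $\varphi$ be smooth and 1-periodic, positive off the integers, with $\varphi(a)=a^b$ for $|a|\le1/4$. With $\tau=k!\,\delta^k/2^{k+2}$, define
$$Q(y)=\Big(\frac Hz\Big)^b\varphi\Big(\frac vH\Big),\qquad D_i(y)=\tau+C_1\Big[\Big(\frac Hw\Big)^b\varphi\Big(\frac{u-u_i}H\Big)+\Big(\frac Hz\Big)^b\varphi\Big(\frac{v-v_i}H\Big)\Big].$$
Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 for $|y|_\infty\le1$ and to 0 for $|y|_\infty\ge2$. On $[-H/2,H/2]^2$ put
$$Q_w(y)=U^k\chi(y/w),\qquad Q_h(y)=V^b\chi(y/h),$$
and extend both functions with period $H$ in $u$ and $v$. Finally, set
$$S=E\sum_{i=0}^kx_iD_i(y)+\varepsilon\sin(NX)Q(y)+C_2(u+v),$$
$$T_w=\varepsilon\sin(NX)Q_w(y),\qquad T_h=\varepsilon\sin(NX)Q_h(y).$$

**Proposition 3.1** *There are constants $C_1,C_2$ such that, for large $M$, the functions $f=S-T_w$ and $g=S-T_h$ are coordinatewise nondecreasing and uniformly bounded. Moreover,*
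$$|f|_{r,p,1}\lesssim1,\qquad \|T_w\|\lesssim\frac{\varepsilon w}H,\qquad \|T_h\|\lesssim\frac{Eh}H,\qquad |T_h|_1\lesssim Eh^{-d/2}\Big(\frac hH\Big)^2.$$
*If $p=\infty$, then $f$ also belongs to a fixed ball $\mathcal H^r(C')$.*

The proof is in Appendix B.

### 3.2 A dual functional

To rule out every other repair, we use a nonnegative combination of the constraints. Let $c_i=(-1)^{k-i}\binom ki$. Let $\omega$ be a smooth probability density supported in $[1/3,2/3]^{d-2}$. Write $\operatorname{Av}$ for the uniform average over all grid values of $x$ and all $y\in(H\mathbb Z)^2\cap[1/3,2/3]^2$. Define
$$\Lambda(F)=\operatorname{Av}\Big[\omega(x)\sum_{i=0}^k\big(|c_i|-c_i\cos NX\big)\nabla_iF(x,y+y_i)\Big],$$
where $\nabla_i$ acts on $x_i$. Thus each node tests a different monotonicity constraint.

**Proposition 3.2** *For large $M$, we have $\Lambda\ge0$ on $\mathcal M$ and $-\Lambda(S)\gtrsim E$. For every $K\ge1$ and every grid function $F$,*
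$$|\Lambda(F)|\lesssim K^{\gamma+1}\frac Hh\,\|F\|+K^{\gamma+2-d/2}\,h^{d/2}\Big(\frac Hh\Big)^2|F|_1. \tag{3.4}$$

The proof is in Appendix B. Since $\gamma+2<d/2$, the proposition says that every monotone function is far from $S$ either in the loss norm or in the penalty norm.

## 4 Asymptotic properties

For a class $\mathcal F$, write
$$R_n(\lambda,\mathcal F)=\sup_{f\in\mathcal F}\mathbb E\|\hat f_\lambda-f\|^2.$$
We begin with upper bounds. Part (a) is the multivariate form of the theorem in [3], and follows from the standard lasso inequality.

**Theorem 4.1** *Assume (W1)–(W3).*

*(a) If $r>d/2$, then $R_n(\lambda_n,\mathcal B^r_{p,q}(C))\lesssim(\log n/n)^{\alpha_*}$ for all $1\le p,q\le\infty$. If $r=d/2$, the same holds with an additional factor $\log n$.*

*(b) If $1<r<d/2$, then*
$$R_n(\lambda_n,\mathcal H^r(C))\lesssim(\log n/n)^{\alpha_1},\qquad \alpha_1=\frac{2r-2}{2r+d-4}.$$

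The main result is the following lower bound.

**Theorem 4.2** *Assume (W1)–(W3), and let $C>0$ and $1\le p,q\le\infty$. Suppose that $(b,\gamma)$ is admissible and that $\alpha=\alpha(b,\gamma)<\alpha_*$. Let $\mathcal F=\mathcal B^r_{p,q}(C)$; if $p=\infty$, one may also take $\mathcal F=\mathcal H^r(C)$. Then, for all large $n$,*
$$R_n(\lambda_n,\mathcal F)\gtrsim(\log n/n)^\alpha.$$
*Furthermore, for every $\alpha'>\alpha$ and all large $n$,*
$$\inf_{\lambda\ge0}R_n(\lambda,\mathcal F)\gtrsim n^{-\alpha'}.$$

The first bound is attained on uniformly bounded functions. For small thresholds, the second also uses steep linear functions, which belong to our balls.

From (3.2),
$$\alpha_*-\alpha=\frac{(d/2)\{\gamma-r_p-2\ell(1/p_0-1/p)\}}{(r+d/2)\{t(r+d/2)-\nu\}}. \tag{4.1}$$
Taking $b=2$ and $\gamma$ close to $d/2-2$, we see that Theorem 4.2 applies whenever $2<r_p<d/2-2$ and
$$(d/2-2-r_p)(r_p-2)>2(d-4-r_p)(1/p_0-1/p). \tag{4.2}$$

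We say that the estimator *loses a power* on $\mathcal F$ if $\inf_\lambda R_n(\lambda,\mathcal F)\gtrsim n^{-\alpha'}$ for some $\alpha'<\alpha_*$.

**Corollary 4.3** *Assume (W1)–(W3).*

*(a) If $d\ge9$ and $3d/(d-2)<r<d/2$, the estimator loses a power on $\mathcal B^r_{p,q}(C)$ for all $q$ and all $p>p_0$ sufficiently close to $p_0$. Consequently, for $r\ge4$, it attains (2.2) up to logarithmic factors for all $1\le p,q\le\infty$ with $p>p_0$ if and only if $d\le2r$.*

*(b) For every $r>4$, the estimator loses a power on $\mathcal H^r(C)$ in all sufficiently large dimensions. If $r\ge12$, it suffices that $d\ge2r+12$.*

*(c) Let $p=\infty$, and let $(r,d)$ vary so that $d-2r\to\infty$ and $d\le r^2$. Admissible pairs can be chosen for which*
$$\frac{\alpha_*-\alpha(b,\gamma)}{\alpha_*-\alpha_1}\longrightarrow1.$$

Part (c) compares exponents, each obtained with $(r,d)$ fixed and $n\to\infty$. It shows that the loss allowed by Theorem 4.1(b), namely
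$$\alpha_*-\alpha_1=\frac{2(d-2r)}{(2r+d)(2r+d-4)}, \tag{4.3}$$
is asymptotically the true loss in this regime. The three results are proved in Appendix B.

## 5 An example in dimension five and above

The losses in Section 4 concern maximum risks and require fairly large dimensions. For individual signals the effect appears earlier, and its exponent does not tend to zero as $d$ grows. It is enough to perturb a cubic polynomial near an affine subspace.

**Theorem 5.1** *Let $d\ge5$ and assume (W1)–(W3) with $s\ge4$. There are coordinatewise nondecreasing functions $f_n$, bounded in $C^3([0,1]^d)$, such that for all large $n$*
$$\mathbb E\|\tilde f_{\lambda_n}-f_n\|^2\lesssim\frac{\log n}n,\qquad \mathbb E\|\hat f_{\lambda_n}-f_n\|^2\gtrsim\Big(\frac{\log n}n\Big)^{25/28}.$$

The proof is in Appendix B. In particular, for $d\ge5$ the constrained risk cannot be bounded, uniformly over bounded monotone signals, by a polylogarithmic multiple of the unconstrained risk.

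## 6 Concluding remarks

In several dimensions it matters how the constraint is imposed. Thresholding followed by projection on $\mathcal M$ keeps the rate (2.2), and has risk $O(\log n/n)$ in Theorem 5.1. Minimizing the penalized criterion over $\mathcal M$ can lose a power of $n$ in both settings. On Hölder balls the lost exponent is small: by (4.3), it is less than $2/d$ when $2<r<d/2$.

Several questions remain open. We have not found the exact exponent for fixed $r<d/2$, nor the full range of $(r,d,p)$ in which a loss occurs. The lower bounds concern one deterministic threshold and do not cover level-dependent or data-driven choices. We also do not claim that five is the smallest dimension in which the phenomenon of Theorem 5.1 occurs.

## Appendix A

This appendix derives the standard estimates that we use. We abbreviate $\hat f_\lambda$ to $\hat f$, and write $a=2^{-j}$ for the scale of level $j$. The variables $\zeta_I=Y_I-f_I$ are independent $N(0,\sigma^2/n)$.

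**• The basic inequality**

For a fixed $\vartheta\in(0,1)$, put
$$Z^2=\sum_I\big(|\zeta_I|-(1-\vartheta)\eta\big)_+^2,\qquad \Phi(F)=\sum_I\min(\eta|F_I|,\eta^2).$$
The functional $\Phi$ is subadditive. Let $g\in\mathcal M$ and $e=\hat f-g$. Optimality in (2.1) gives
$$\langle\hat f-Y,e\rangle\le\eta(|g|_1-|\hat f|_1).$$
We also have
$$\sum_I\zeta_Ie_I\le Z\|e\|+(1-\vartheta)\eta|e|_1,\qquad |g_I|-|\hat f_I|+|e_I|\le2\min(|e_I|,|g_I|).$$
At most $\Phi(g)/\eta^2$ indices satisfy $|g_I|>\eta$. Applying the Cauchy–Schwarz inequality on these indices, we obtain
$$\langle\hat f-f,e\rangle+\vartheta\eta|e|_1\le\big(Z+2\Phi(g)^{1/2}\big)\|e\|+2\Phi(g). \tag{A.1}$$
Since $\langle\hat f-f,e\rangle\ge\|e\|^2-\|g-f\|\|e\|$, it follows that
$$\|\hat f-g\|^2+\eta|\hat f-g|_1\lesssim\|g-f\|^2+\Phi(g)+Z^2. \tag{A.2}$$

A standard normal variable satisfies $\mathbb E(|\xi|-x)_+^2\le \exp(-x^2/2)$ for $x\ge0$. Hence, if $\lambda\ge\sigma\sqrt{2\kappa\log n}$ and $0<\kappa'<\kappa$, the choice $\vartheta=1-\sqrt{\kappa'/\kappa}$ gives
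$$\mathbb EZ^2\le\sigma^2n^{-\kappa'}. \tag{A.3}$$

**• Soft thresholding**

The error of soft thresholding in coordinate $I$ is at most $\min(|f_I|,2\eta)+(|\zeta_I|-\eta)_+$. Therefore
$$\mathbb E\|\tilde f_{\lambda_n}-f\|^2\le8\sum_I\min(f_I^2,\eta^2)+2\sigma^2/n. \tag{A.4}$$
On $\mathcal B^r_{p,q}(C)$, with $\bar p=\min(p,2)$, a level $j\ge1$ contributes at most a constant times
$$\min\big\{\eta^2a^{-d},\ \eta^{2-\bar p}a^{\bar p(r+d/2)-d}\big\}.$$
Level 0 contributes $O(\eta^2)$. If $p>p_0$, summing the two geometric series gives (2.2).

**• Coefficients of localized functions**

Let $\Delta\le\rho\le H\le1$. Suppose that $|\partial^\beta F|\lesssim B\rho^{-|\beta|}$ for $|\beta|\le s$, and that $F(x,y)=0$ unless $y$ is within sup-distance $2\rho$ of $(H\mathbb Z)^2$.

By (W1), (W2) and Taylor's formula, $|F_I|\lesssim Ba^{d/2}\min(1,a/\rho)^s$. By (W1), the number of nonzero coefficients at scale $a$ is $\lesssim a^{-d}\{\max(a,\rho)/H\}^2$. Thus
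$$a^{-(r+d/2-d/p)}\|F_{j\cdot}\|_p\lesssim Ba^{-r}\min(1,a/\rho)^s\{\max(a,\rho)/H\}^{2/p},$$
including at level 0. If $2/p<r<s$, the sum over levels is dominated by $a\asymp\rho$. The same calculation with $(r,p)=(d/2,1)$ bounds $|F|_1$ when $4<d<2s$. Under these conditions,
$$\|F\|\lesssim\frac{B\rho}H,\qquad |F|_{r,p,1}\lesssim B\rho^{-r}\Big(\frac\rho H\Big)^{2/p},\qquad |F|_1\lesssim B\rho^{-d/2}\Big(\frac\rho H\Big)^2. \tag{A.5}$$
The first bound follows by counting the grid points in the support.

## Appendix B. Proofs

**Proof of Proposition 3.1:** We first show that, for $C_1$ large enough,
$$|Q-Q_w|\le D_i,\qquad |Q-Q_h|\le D_i,\qquad i=0,\dots,k. \tag{B.1}$$
By periodicity we may work on $[-H/2,H/2]^2$. Since $\varphi\asymp\operatorname{dist}(\cdot,\mathbb Z)^b$, on this square
$$D_i\ge\tau+cC_1\big(|U-U_i|^b+|V-V_i|^b\big)$$
for some $c>0$, while both left sides in (B.1) are $\lesssim1+|V|^b$.

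For $|U|,|V|\le1$, we have $Q-Q_h=0$ and $Q-Q_w=V^b-U^k$. This polynomial vanishes at $(U_i,V_i)$, which is an interior point of $[-1,1]^2$. Both left sides are therefore at most $\tau$ on a neighbourhood of $(U_i,V_i)$ that does not depend on $M$. Outside that neighbourhood, a large $C_1$ gives (B.1).

For $i\le k$,
$$\partial_{x_i}f=E\{D_i+\cos(NX)(Q-Q_w)\}\ge0,$$
and likewise for $g$. Neither function depends on the remaining $x_i$.

Put $S_0=S-C_2(u+v)$. From (3.3) and $N\lesssim1/H$, for $|\beta|\le s$,
$$|\partial^\beta S_0|\lesssim H^{r-|\beta|},\qquad |\partial^\beta T_w|\lesssim\varepsilon w^{-|\beta|},\qquad |\partial^\beta T_h|\lesssim Eh^{-|\beta|}. \tag{B.2}$$
Also $\varepsilon\le E\asymp H^r(z/H)^b\lesssim z\le w$. The three functions in (B.2) and their gradients are thus bounded. A large $C_2$ makes $f$ and $g$ nondecreasing in $u$ and $v$.

Now apply (A.5) to $S_0$, $T_w$ and $T_h$, with $(B,\rho)$ equal to $(H^r,H)$, $(\varepsilon,w)$ and $(E,h)$ respectively. The linear term has coefficients only at level 0. Together with the last relation in (3.3), this gives the four norm bounds.

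If $p=\infty$, then $\varepsilon\asymp w^r$. Interpolating between the derivative bounds (B.2) of orders $\lceil r\rceil-1$ and $\lceil r\rceil$ bounds the Hölder constants of $S_0$ and $T_w$. □

**Proof of Proposition 3.2:** The weights in $\Lambda$ are nonnegative, so $\Lambda\ge0$ on $\mathcal M$.

*The value at $S$.* At the point $y+y_i$ we have $D_i=\tau$ and $Q=(i\delta)^k$. Hence
$$\nabla_iS(x,y+y_i)=E\{\tau+(i\delta)^k\cos NX+O(N\Delta)\}.$$
As $M\to\infty$, we have $N\to\infty$ and $N\Delta\lesssim z/H\to0$. The averages of $\omega$, $\omega\cos NX$ and $\omega\cos^2NX$ therefore tend to $1$, $0$ and $1/2$. Since $\sum_i|c_i|=2^k$ and $\sum_ic_ii^k=k!$,
$$\Lambda(S)=E\{2^k\tau-\tfrac12k!\,\delta^k+o(1)\}=-E\{\tfrac14k!\,\delta^k+o(1)\}.$$

*Summation by parts.* In the $i$th term of $\Lambda$, sum by parts in $x_i$. The backward difference of $\cos NX$ is the same in all the directions $x_0,\dots,x_k$. Consequently,
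$$\Lambda(F)=\operatorname{Av}\Big[\sum_iG_i(x)F(x,y+y_i)+NG(x)\sum_ic_iF(x,y+y_i)\Big], \tag{B.3}$$
where $G$ and the $G_i$ are uniformly bounded and vanish outside $[1/4,3/4]^{d-2}$.

*Cancellation at the nodes.* Let $\psi_I$ have scale $a$, and put $\bar a=\min(a,h)$. We claim that, for the points $(x,y)$ contributing to (B.3),
$$\Big|\sum_ic_i\psi_I(x,y+y_i)\Big|\lesssim a^{-d/2}(w/\bar a)^\gamma. \tag{B.4}$$
If $a<w$, this follows from the bound on $|\psi_I|$ in (W3).

Suppose that $a\ge w$. Since $y\in(w\mathbb Z)^2$ and $y_i\in[0,w)^2$, the $k+1$ points lie in one dyadic cube of side $a$. Expand the function given by (W3) about $y$, in the last two variables, to order $s-1$. The remainder is $\lesssim a^{-d/2}(w/a)^s$, which suffices because $s>\gamma$.

The monomial $u^{e_1}v^{e_2}$ takes the value $w^{e_1}z^{e_2}(i\delta)^{e_1+me_2}$ at $y_i$. The weights $c_i$ annihilate it when $e_1+me_2<k$. Otherwise, since $\mu\le m$,
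$$e_1+\mu e_2\ge(\mu/m)(e_1+me_2)\ge\mu b=\gamma.$$
Since $\mu\ge1$ and $\bar a\le h$, we also have $z/\bar a\asymp(h/\bar a)(w/h)^\mu\le(w/\bar a)^\mu$. The contribution of the monomial is therefore
$$\lesssim a^{-d/2}(w/\bar a)^{e_1}(z/\bar a)^{e_2}\lesssim a^{-d/2}(w/\bar a)^\gamma.$$
This proves (B.4).

*Summation over levels.* Let $\pi_I$ be the proportion of the points $(x,y)$ in the average for which $(x,y+y_i)\in\Omega_I$ for some $i$. By (W1),
$$\pi_I\lesssim a^{d-2}\max(a,H)^2,\qquad \sum_{I\text{ of level }j}\pi_I\lesssim1.$$
From (B.3), (B.4) and $N\asymp(h/w)^\gamma$,
$$|\Lambda(\psi_I)|\lesssim\pi_I\,a^{-d/2}(h/\bar a)^\gamma.$$
For $a\le h/K$, this gives
$$|\Lambda(\psi_I)|\lesssim h^{d/2}(H/h)^2(a/h)^{d/2-2-\gamma}\le K^{\gamma+2-d/2}h^{d/2}(H/h)^2.$$
For $a>h/K$, it gives
$$\sum_{I\text{ of level }j}\Lambda(\psi_I)^2\lesssim K^{2\gamma}a^{-d}\max_I\pi_I\lesssim K^{2\gamma}\max(1,H/a)^2.$$
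The sum over these coarser levels is $\lesssim K^{2\gamma+2}(H/h)^2$, because $\log(1/H)\lesssim\log M\lesssim(H/h)^2$.

Now expand $\Lambda(F)=\sum_IF_I\Lambda(\psi_I)$. Using the Cauchy–Schwarz inequality for $a>h/K$ and the uniform bound for $a\le h/K$ gives (3.4). □

**Proof of Theorem 4.1:** Here $\eta^2\asymp\log n/n$. Use (A.3) with $\kappa=1$ and $\kappa'=\alpha_*$. Then $\mathbb EZ^2$ is of smaller order than each asserted bound.

(a) Hölder's inequality gives $\|f_{j\cdot}\|_1\lesssim a^{r-d/2}$ for $j\ge1$. Hence
$$\Phi(f)\lesssim\eta^2+\sum_{j=1}^J\min(\eta a^{r-d/2},\eta^2a^{-d}).$$
This is $\lesssim\eta^{2\alpha_*}$ if $r>d/2$, and $\lesssim\eta\log n$ if $r=d/2$. Apply (A.2) with $g=f$.

(b) Let $0<\rho\le1$. Subtract from $f$ a Taylor polynomial of degree $\lceil r\rceil-1$, and extend the remainder to $\mathbb R^d$ with bounded Hölder norm. Convolve it at bandwidth $\rho$ with a smooth, compactly supported kernel that reproduces polynomials of degree less than $s$. Adding back the polynomial gives a function $F$ such that, on the cube,
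$$|F-f|\lesssim\rho^r,\qquad |\partial_i(F-f)|\lesssim\rho^{r-1},\qquad |\partial^\beta F|\lesssim\rho^{r-s}\quad(|\beta|=s).$$
For a large constant $C'$, the function $g=F+C'\rho^{r-1}(x_1+\dots+x_d)$ is monotone. Its coefficients of level $j\ge1$ are $\lesssim a^{d/2}\min(a^r,a^s\rho^{r-s})$. Since $r<d/2<s$,
$$\|g-f\|^2+\Phi(g)\lesssim\rho^{2r-2}+\eta\rho^{r-d/2}+\eta^2.$$
Take $\rho=\eta^{1/(r+d/2-2)}$ and apply (A.2). □

**Proof of Theorem 4.2:** Fix $\kappa>\alpha$. We take $\kappa=1$ for the first assertion and $\kappa\in(\alpha,\alpha')$ for the second. Let $\eta_0$ be a small constant.

*Case 1: $\lambda\ge\sigma\sqrt{2\kappa\log n}$ and $\eta\le\eta_0$.* Define $M$ by $\eta=M^{-(rt-\nu+td/2)}$. It is large when $\eta_0$ is small, and
$$\eta\asymp Eh^{d/2},\qquad R:=(Eh/H)^2\asymp\eta^{2\alpha}. \tag{B.5}$$
The definition of $t$ gives $z^{d/2}\gtrsim\eta$. Thus $z/\Delta\gtrsim\lambda^{2/d}\to\infty$, and the assumption $\Delta\le\delta^mz$ holds for large $n$.

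Take $f$ and $g$ from Proposition 3.1. Multiply $S$, $T_w$ and $T_h$ by a fixed small constant, so that $f\in\mathcal F$. This changes only the implicit constants.

We first bound $\Phi(g)$. Put $a_*=\eta^{1/(r+d/2)}$. Since $E\lesssim H^r$, we have $a_*\lesssim H$. The levels with $a\ge a_*$ contribute $\lesssim\eta^2a_*^{-d}$ to $\Phi(S)$. By (B.2) and $s>\max(r,d/2)$, the other levels contribute
$$\lesssim\eta\sum_{a<a_*}H^{r-s}a^{s-d/2}\lesssim\eta a_*^{r-d/2}.$$
Both bounds equal $\eta^{2\alpha_*}$, which is $\lesssim R$. By Proposition 3.1 and (B.5), $\eta|T_h|_1\lesssim R$. Therefore
$$\Phi(g)\le\Phi(S)+\eta|T_h|_1\lesssim R,\qquad \|g-f\|^2\lesssim R.$$

By (A.3) with $\kappa'=\alpha$, the event $Z^2\le R$ has probability tending to one, uniformly over the thresholds in this case. On this event, (A.2) gives
$$|\hat f-S|_1\le|\hat f-g|_1+|T_h|_1\lesssim R/\eta\asymp Eh^{-d/2}(h/H)^2.$$
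Since $\hat f\in\mathcal M$, Proposition 3.2 now yields
$$E\lesssim\Lambda(\hat f-S)\lesssim K^{\gamma+1}\frac Hh\|\hat f-S\|+K^{\gamma+2-d/2}E.$$
Fix $K$ large enough to absorb the last term. Then $\|\hat f-S\|\gtrsim Eh/H$.

On the other hand, $\|f-S\|=\|T_w\|\lesssim M^{-\gamma-1}Eh/H$. For $\eta_0$ small enough, it follows that $\|\hat f-f\|^2\gtrsim R$ on the event. Hence
$$R_n(\lambda,\mathcal F)\gtrsim\eta^{2\alpha}.$$
This proves the first assertion, and the second for the thresholds in this case.

*Case 2: $\eta>\eta_0$.* Take $f=1$. With probability tending to one, $\max_I|\zeta_I|\le\eta_0/2$. On this event, the optimality condition for (2.1), tested against $F=0$, gives
$$\langle\hat f-f,\hat f\rangle\le-\tfrac12\eta|\hat f|_1\le-\tfrac12\eta\|\hat f\|.$$
So either $\hat f=0$ or $\|\hat f-f\|\ge\eta_0/2$. The risk is bounded below by a positive constant.

*Case 3: $\lambda<\sigma\sqrt{2\kappa\log n}$.* Let $f$ be $L$ times the sum of the coordinates. This function belongs to $\mathcal F$ for every $L>0$. The bound $\|\tilde f_\lambda-f\|\le\sigma\|\xi\|+\lambda$ does not involve $L$. As $L\to\infty$ with $n$ fixed, the probability that $\tilde f_\lambda$ is monotone, and hence equal to $\hat f$, therefore tends to one.

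At levels $j\ge1$, the errors of $\tilde f_\lambda$ have modulus $(|\zeta_I|-\eta)_+$ for every $L$. By dominated convergence,
$$R_n(\lambda,\mathcal F)\ge\sigma^2(1-A/n)\,\mathbb E(|\xi|-\lambda/\sigma)_+^2\gtrsim\mathbb P\big(|\xi|\ge1+\sqrt{2\kappa\log n}\big),$$
where $\xi$ now denotes one standard normal variable. The last probability is $n^{-\kappa+o(1)}$, and $\kappa<\alpha'$. □

**Proof of Corollary 4.3:** (a) At $p=p_0$ we have $r_p=r-1-2r/d$. This exceeds 2 because $r>3d/(d-2)$. Moreover,
$$d/2-2-r_p=(d/2-r)(1-2/d)>0.$$
The left side of (4.2) is then positive and the right side is zero. By continuity, these strict inequalities persist for $p$ slightly above $p_0$, and $p_0>1$.

If $r\ge4$ and $d>2r$, then $d\ge9$ and $3d/(d-2)<4$, so the first assertion applies. If $d\le2r$, use Theorem 4.1(a).

(b) For $p=\infty$, condition (4.2) reads
$$(d-2r-4)(r-2)>2(d-r-4)(1+2r/d).$$
For $r>4$, it holds for all large $d$. Since $1+2r/d<2$, it also holds when $r>6$ and $(d-2r-4)(r-6)\ge4r$. This covers $r\ge12$ and $d\ge2r+12$.

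(c) The assumptions force $r\to\infty$. Take $\gamma=d/2-3$, and let $b$ be the smallest even integer that is at least $r/2$. This pair is eventually admissible, with $\nu=d/2-3-r$ and $\ell=O(d/r)$.

Since $\mu d/(2r)\le\gamma d/r^2\le\gamma$, we have $t=d/2+O(d/r)$. Also $d/r=2+(d-2r)/r=o(d-2r)$. Formula (4.1) therefore gives
$$\alpha_*-\alpha=(1+o(1))\frac{d/2-r}{(r+d/2)^2}.$$
Comparison with (4.3) completes the proof. □

**Proof of Theorem 5.1:** This proof has its own notation. With $\eta=\lambda_n/\sqrt n$, put
$$d_0=\lfloor(d-1)/4\rfloor,\qquad D=\max(d,d_0+6),\qquad w=\eta^{2/D},\qquad B=\eta w^{-1-d_0/2}.$$
For large $n$ we have $\eta\le B\le w^2$. Moreover $w/\Delta\to\infty$.

*The function.* Let $y=(x_1-\frac12,\dots,x_{d_0}-\frac12)$, and let $\chi$ be a cutoff on $\mathbb R^{d_0}$ as in Section 3.1. Define
$$g=\frac{C_1B}{w^2}\Big(\frac{y_1^3}3+y_1\sum_{i\ge2}y_i^2\Big)+C_2\sum_{i\ge2}y_i,$$
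$$S=g-By_1,\qquad T=By_1\chi(y/w),\qquad f_n=S+T.$$
We have $\partial_1g=C_1B|y|^2/w^2$. The gradient of $f_n-g$ is $O(B)$ and vanishes for $|y|_\infty\le w$. Taking $C_1$ and then $C_2$ large makes both $g$ and $f_n$ monotone. Since $B\le w^2$, the $f_n$ are bounded in $C^3$.

The cubic polynomials $g$ and $S$ have coefficients only at level 0, and $\|T\|^2\lesssim B^2w^{2+d_0}=\eta^2$. The bound for $\tilde f_{\lambda_n}$ now follows from (A.4).

*The dual functional.* Let $\Lambda(F)$ be the average of $\nabla_1F$ over the grid points of $[1/3,2/3]^d$ with $y=0$. Then $\Lambda\ge0$ on $\mathcal M$ and, for large $n$,
$$\Lambda(S)=B\{C_1\Delta^2/(3w^2)-1\}\le-B/2.$$

By (W3), $|\nabla_1\psi_I|\lesssim a^{-d/2-1}$ at these points. Indeed, for $a\ge2\Delta$ the two points of the difference lie in one dyadic cube of side $a$, and for $a=\Delta$ the bound on $|\psi_I|$ suffices.

The proportion of the differences that meet $\Omega_I$ is $\lesssim a^{d-d_0}$, and these proportions have a bounded sum on each level. Hence
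$$|\Lambda(\psi_I)|\lesssim a^{d/2-d_0-1},\qquad \sum_{I\text{ of level }j}\Lambda(\psi_I)^2\lesssim a^{-d_0-2}. \tag{B.6}$$
The exponent $d/2-d_0-1$ is positive.

*The lower bound.* Put $W=\|\hat f-f_n\|+Z+\eta$. Since $\Phi(g)\lesssim\eta^2$ and $\|f_n-g\|\lesssim B$, inequality (A.1) gives
$$\eta|\hat f-g|_1\lesssim W(W+B).$$
Define $K\ge1$ and $\rho\le B$ by
$$B=\eta K^{(d-d_0)/2},\qquad \rho=BK^{-1-d_0/2}=\eta K^{d/2-d_0-1}.$$

Split the expansion of $\hat f-S$ at scale $1/K$. For $a\ge1/K$, use $\|\hat f-S\|\lesssim W$. For $a<1/K$, the coefficients of $\hat f-S$ and $\hat f-g$ coincide. By (B.6),
$$\frac B2\le\Lambda(\hat f-S)\lesssim K^{1+d_0/2}W+K^{-(d/2-d_0-1)}\frac{W(W+B)}\eta=\frac{W(W+2B)}\rho.$$
Since $\rho\le B$, this forces $W\gtrsim\rho$.

Substituting the definitions gives $\rho^2=(\eta^2)^{1-\kappa_d}$, where
$$\kappa_d=\frac{(d_0+2)(d-2d_0-2)}{D(d-d_0)}.$$
We have $\kappa_5=3/28$ and $\kappa_6=6/35$. For $d\ge7$, we have $D=d$, and the bounds $(d-4)/4\le d_0\le(d-1)/4$ give
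$$\kappa_d\ge\frac{(d+4)(d-3)}{2d(3d+1)}\ge\frac17.$$

Finally, choose $\vartheta$ as in (A.3), with $\kappa=1$ and $\kappa'\in(1-\kappa_d,1)$. Then $(Z+\eta)/\rho\to0$ in probability. With probability tending to one, therefore,
$$\|\hat f-f_n\|^2\gtrsim\rho^2\gtrsim(\log n/n)^{25/28}. \qquad\square$$
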